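# Consistency of InfoNCE representations and a critical temperature for linear probing

Claude

*Autonomous unpublished manuscript*

## Abstract

Many guarantees for contrastive learning concern a spectral loss whose minimizers are the leading eigenfunctions of the augmentation graph. The standard loss in practice is InfoNCE, which is widely believed to learn the same functions. We determine what InfoNCE learns when the data lie on a closed $m$-dimensional manifold, the augmentation is Gaussian noise of size $\sigma\to0$, and the output dimension is unrestricted. At each fixed temperature $\tau$, the similarity kernel of a minimizer converges, on the length scale $\sigma^{2/(m+2)}$, to a profile depending only on $m$ and $\tau$. Least-squares linear probes then obey a zero–one law. If $1/\tau\le (m+4)/2$, they recover every square-integrable target. If $1/\tau\ge (m+4)/2+Ce^{-m/8}$, with $C$ universal, they do no better than a constant on any target, even when the classes are separate components of the manifold. The law persists, for probes of the natural norm, for ReLU networks that nearly minimize the loss.

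## 1. Introduction

Contrastive learning trains an encoder without labels. Two augmented views of one datum are pulled together, and views of independent data are pushed apart. The encoder is then frozen and evaluated by a linear probe. The standard objective is InfoNCE (van den Oord et al., 2018; Chen et al., 2020), whose performance is sensitive to a temperature parameter $\tau$ (Wang and Liu, 2021).

Much of the theory concerns a different objective. HaoChen et al. (2021) introduced the *augmentation graph*, together with a spectral loss whose minimizers span its leading eigenfunctions. Li and Neuman (2026) proposed to study this graph for small Gaussian augmentations of data on a manifold. Their aim was to dispense with three assumptions: that classes are separated, that they can be recovered from the embedding, and that a network realizes the minimizer. Such results are carried over to InfoNCE through the view that the common self-supervised losses all learn the same eigenfunctions; see Balestriero and LeCun (2022), Tan et al. (2024), and the account in Oberman (2026, Section 6.1).

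The direct theory of InfoNCE does not settle whether this view is correct. First, its classical optimum makes the exponentiated similarity proportional to the density ratio of positive pairs (Johnson et al., 2023). Normalized features cannot achieve this once the ratio varies by more than $e^{2/\tau}$. Second, identifiability theorems such as those of Zimmermann et al. (2021) need a latent geometry matched to the output space. Finally, the guarantees of Parulekar et al. (2023) restrict the encoder class, and the bad minimizers of Saunshi et al. (2022) and Calder and Lee (2025) exploit encoders that are invariant, or nearly so, under the augmentations of each datum.

We analyze InfoNCE itself in the manifold model and find that the answer depends on the temperature. Above

$$\tau=\frac{2}{m+4},$$

the features of every global minimizer asymptotically span every fixed function on the manifold. Below a slightly smaller value, they are asymptotically orthogonal to every such function. The gap between the two values is exponentially small in $m$. Our contributions fall into three areas.

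**Manifold learning.** We identify the continuum limit of the optimal similarity kernel as the solution of a convex problem on $\mathbb R^m$. Earlier asymptotic studies of InfoNCE describe the distribution of the embedded points (Wang and Isola, 2020; Betser et al., 2026; Cai et al., 2026), which does not determine the performance of a probe. Chen et al. (2026) derive local isometry from a simplified contrastive objective, and Calder et al. (2026) obtain scaling limits for the related t-SNE energy.

**Linear probing.** We prove the zero–one law and locate its threshold. This does not follow from convergence of the kernel, because the variance is spread over a diverging number of features and any one of them can be deleted without changing the limit. We instead show that the kernel is the negative part of a perturbed augmentation graph Laplacian, and we pass to the limit in that operator.

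**Approximation theory.** We show that ReLU networks with normalized outputs reach the accuracy at which the law takes effect, so no realizability assumption is needed.

The results concern the population loss and least-squares probes on the features that enter it. We do not treat a fixed output dimension, layers before a projection head, or training dynamics.

### 1.1 Illustration

The following heuristic is not used in the proofs. Suppose the density is constant and the similarity of two points is $\kappa((x-x')/\ell)$. Positive pairs cost about $\sigma^2/\ell^2$ and nearby negative pairs cost about $\ell^m$. Balancing these gives $\ell=\sigma^{2/(m+2)}$.

Now let the manifold have two components of equal mass, labeled by $\phi=\pm1$, and replace an encoder $f$ uncorrelated with $\phi$ by $(\sqrt{1-t}\,f,\sqrt t\,\phi)$. Shrinking the old features lowers the loss. The new coordinate raises it, because nearby negatives share their label. A dilation identity shows that the ratio of gain to cost is slightly more than $\tau(m+4)/2$. At low temperature the loss therefore rejects the label as a feature.

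### 1.2 Outline

Section 2 introduces the model, Section 3 the settings, and Section 4 the main results. Sections 5–8 prove them in order. Two auxiliary lemmas are proved in the Appendix.

## 2. Preliminary

### 2.1 Augmented data and the InfoNCE loss

Let $\mathcal M\subset\mathbb R^d$ be a smooth compact submanifold without boundary, of dimension $m\ge1$ and not necessarily connected. Let $\mu$ be a probability measure with a positive density $\rho\in C^2(\mathcal M)$ with respect to the volume $\mathcal V$. Take independent $X,X^-\sim\mu$ and $G,G',G^-\sim N(0,I_d)$, and set

$$Y=X+\sigma G,\qquad Y'=X+\sigma G',\qquad Y^-=X^-+\sigma G^-.$$

Thus $(Y,Y')$ is a positive pair and $(Y,Y^-)$ is a negative pair. Let $\nu$ be the law of $Y$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$.

The operator $Ah(y)=\mathbb E[h(Y')\mid Y=y]$ is a compact positive semidefinite contraction, and $I-A$ is the normalized Laplacian of the augmentation graph. For scalar or vector-valued functions, put

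$$\Gamma(g,h)(y)=\mathbb E\big[(g(Y')-g(y))\cdot(h(Y')-h(y))\mid Y=y\big],$$

$$\mathcal E(h)=\langle h,(I-A)h\rangle=\tfrac12\int\Gamma(h,h)\,d\nu .$$

Let $\mathcal H$ be a separable infinite-dimensional real Hilbert space, with inner product $a\cdot b$. An *encoder* is a measurable map $f:\mathbb R^d\to\mathcal H$ with $|f|\le1$. Its *kernel* is $K(y,y')=f(y)\cdot f(y')$. A kernel and its integral operator on $L^2(\nu)$ are denoted by the same letter. With $\beta=1/\tau$, the InfoNCE loss with infinitely many negatives (Wang and Isola, 2020) is, up to a constant,

$$\mathcal L(f)=\beta\mathcal A(f)+\mathbb E\log Z(Y),\tag{2.1}$$

where

$$\mathcal A(f)=\mathbb E[1-K(Y,Y')],\qquad Z(y)=\int e^{\beta K(y,y')}\,d\nu(y').$$

Let $\mathcal L^*$ be its infimum. Kernels form a convex set, since $(\sqrt{1-t}\,f_0,\sqrt t\,f_1)$ is an encoder, and $\mathcal L$ is convex in $K$. We allow $|f|<1$ so that minimizers exist. Theorem 9 returns to unit vectors in finite dimension.

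**Lemma 1.** *For every $\sigma,\tau>0$, the infimum $\mathcal L^*$ is attained.*

The proof is in Appendix A. For an encoder $f$, let $u(x)=\mathbb Ef(x+\sigma G)$. Conditional independence gives $\mathbb EK(Y,Y')=\int|u|^2d\mu$. Also $\sigma\partial_iu(x)=\mathbb E[(f(x+\sigma G)-u(x))G_i]$. Bessel's inequality therefore yields

$$\mathcal A(f)=\int(1-|u|^2)\,d\mu\ \ge\ \mathcal E(f)=\mathbb E|f(Y)-u(X)|^2\ \ge\ \sigma^2\int|\nabla u|^2d\mu .\tag{2.2}$$

Here $\nabla$ is the gradient on $\mathcal M$. The last two relations extend by density to all $f\in L^2(\nu)$.

### 2.2 Basic assumptions and convention

**Scales and constants.** The temperature is fixed, and limits are taken as $\sigma\to0$. Set

$$\ell=\sigma^{2/(m+2)},\qquad\varepsilon=\ell^m=\sigma^2/\ell^2,\qquad\omega=\rho^{2/(m+2)},\qquad\bar\omega=\int\omega\,d\mu .$$

Constants may depend on $\mathcal M,d,\rho,\tau$ unless they are called universal. We write $O(\sigma^\infty)$ for a quantity smaller than every power of $\sigma$, and $t_\pm=\max(\pm t,0)$.

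**Basic geometry.** Every Euclidean ball $B_r$ of radius $r$ satisfies

$$\mu(B_r)\le Cr^m,\qquad\nu(B_r)\le Cr^m,\tag{2.3}$$

the second bound following from the first by convolution. Uniformly in $p\in\mathcal M$,

$$\ell^{-2}|\exp_p(\ell v)-\exp_p(\ell w)|^2\to|v-w|^2\quad\text{in }C^\infty_{\rm loc},\tag{2.4}$$

and the Jacobian of $\exp_p$ at $\ell v$ tends to one. Let $\pi:\mathbb R^d\to\mathcal M$ be a Borel nearest-point map. It is smooth near $\mathcal M$, its differential at $p\in\mathcal M$ is the tangent projection $P_p$, and $|\pi(Y)-X|\le2\sigma|G|$. Continuous functions on $\mathcal M$ are extended to $\mathbb R^d$ by composition with $\pi$. The tube

$$\mathcal N=\{y:\operatorname{dist}(y,\mathcal M)\le\sigma\log(1/\sigma)\}$$

satisfies $\nu(\mathcal N^c)=O(\sigma^\infty)$.

**Convergence.** For $h_\sigma\in L^2(\nu)$ and $\phi\in L^2(\mu)$, we write $h_\sigma\to\phi$ if $\mathbb E|h_\sigma(Y)-\phi(X)|^2\to0$. We reserve the notation

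$$\phi^\sigma(y)=\mathbb E[\phi(X)\mid Y=y].$$

For continuous $\phi$ we have $\phi\circ\pi\to\phi$. Since conditional expectation is the best predictor, density gives $\phi^\sigma\to\phi$ for all $\phi\in L^2(\mu)$.

We need the following pointwise consistency of the graph Laplacian, proved in Appendix B.

**Lemma 2.** *Let $g,h:\mathcal M\to\mathcal H$ depend on $\sigma$, with derivatives of order $i$ bounded by $C\ell^{-i}$ for $0\le i\le3$. Then, uniformly on $\mathcal N$,*

$$(A-I)g=\sigma^2\Delta g+o(\varepsilon),\qquad\Gamma(g,h)=2\sigma^2\,\nabla g\cdot\nabla h+o(\varepsilon).$$

**Remark 3.** Li and Neuman (2026) cut off the graph at a radius much larger than their weight scale $\varepsilon_{\rm w}$ and treat the weights as nearly constant within that radius. Those weights contain the factor $\exp(-|y-y'|^2/4\varepsilon_{\rm w}^2)$, so this step does not appear to be justified. We use their data model but none of their estimates.

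## 3. Setup

### 3.1 Setting for kernel consistency

For the characteristic function $k(v)=\int\cos(\xi\cdot v)\,d\alpha(\xi)$ of a symmetric probability measure $\alpha$ on $\mathbb R^m$, let $E(k)=\int|\xi|^2d\alpha$. Let $\mathcal K$ consist of those $k$ with $E(k)<\infty$ and $k\in L^2(\mathbb R^m)$. Such $k$ are $C^2$, and $E(k)=-\Delta k(0)$. Moreover $\alpha$ has a density in $L^1\cap L^2$, so $k$ vanishes at infinity. Define

$$\Phi(s)=e^s-1-s,\qquad J(k)=\beta E(k)+\int_{\mathbb R^m}\Phi(\beta k)\,dv .$$

Note that $\Phi(s)$ is comparable to $s^2$ on bounded intervals.

**Lemma 4.** *The functional $J$ has a unique minimizer $\kappa\in\mathcal K$, and $\kappa$ is radial.*

*Proof.* Along a minimizing sequence the measures $\alpha$ have bounded second moments. A subsequence converges weakly, so its characteristic functions converge pointwise. Lower semicontinuity and Fatou's lemma show that the limit is a minimizer. Strict convexity gives uniqueness, and hence rotation invariance. ∎

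We write $\kappa(r)$ for the value at radius $r$. The following numbers depend only on $m$ and $\tau$:

$$P=\int\Phi(\beta\kappa),\qquad\Lambda=E(\kappa)+\int(e^{\beta\kappa}-1)\kappa,\qquad\theta=\Lambda-P .\tag{3.1}$$

Differentiating $J$ along segments starting at $\kappa$ gives

$$\Lambda\le E(k)+\int(e^{\beta\kappa}-1)k\qquad\text{for all }k\in\mathcal K.\tag{3.2}$$

For $x\in\mathcal M$ put $\kappa_x(v)=\kappa(\sqrt{\omega(x)}\,v)$. Since $\rho\,\omega^{-m/2}=\omega$, rescaling shows that

$$\beta E(k)+\rho(x)\int\Phi(\beta k)\ge\omega(x)J(\kappa),\quad\text{with equality only for }k=\kappa_x.\tag{3.3}$$

**Setting 1.** The encoders $f=f_\sigma$ satisfy $\mathcal L(f)\le\mathcal L^*+o(\varepsilon)$.

### 3.2 Setting for linear probing

For a target $\phi\in L^2(\mu)$ and $b\in(0,\infty]$, define the probe risk

$$\mathcal R_b(f,\phi)=\inf\big\{\mathbb E\,(\phi(X)-a-w\cdot f(Y))^2:\ a\in\mathbb R,\ w\in\mathcal H,\ |w|\le b\big\}.$$

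Because of the intercept, it suffices to consider the space $L^2_0(\mu)$ of targets with mean zero. A constant probe then has risk at least $\int\phi^2d\mu$. On $L^2_0(\mu)$ define

$$W\phi=\omega\phi-\int\omega\phi\,d\mu .$$

This operator is self-adjoint, with spectrum in $[\min\omega,\max\omega]$. The *feature space* of $f$ is the closure of $\{w\cdot f:w\in\mathcal H\}$ in $L^2(\nu)$, which is also the closure of the range of $K$. Let $\Pi$ be the orthogonal projection onto it.

**Setting 2.** For each $\sigma$, the encoder $f=f_\sigma$ is an arbitrary global minimizer of $\mathcal L$.

### 3.3 Setting for realizability

A *normalized ReLU network* is an encoder $g/|g|$, where $g$ is a nonvanishing ReLU network with finitely many neurons and outputs.

**Setting 3.** The encoders $f=f_\sigma$ satisfy $\mathcal L(f)\le\mathcal L^*+o(\varepsilon^2)$.

## 4. Main results

**A kernel consistency result.** The first theorem identifies the learned similarity. It is proved in Section 5.

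**Theorem 5.** *Assume Setting 1. Then*

$$\mathcal L^*/\varepsilon\to J(\kappa)\,\bar\omega,\qquad\mathcal A(f)/\varepsilon\to E(\kappa)\,\bar\omega .\tag{4.1}$$

*Let $U_L$ be the event $|X-X^-|\le L\ell$. For every $L>0$,*

$$\varepsilon^{-1}\,\mathbb E\Big[\big(K(Y,Y^-)-\kappa_X(|X-X^-|/\ell)\big)^2;\,U_L\Big]\to0,\tag{4.2}$$

*and*

$$\lim_{L\to\infty}\limsup_{\sigma\to0}\ \varepsilon^{-1}\,\mathbb E\big[K(Y,Y^-)^2;\,U_L^c\big]=0 .\tag{4.3}$$

Thus InfoNCE learns a radial kernel with local bandwidth $(\sigma^2/\rho(x))^{1/(m+2)}$, which is much larger than the noise level.

**A zero–one law.** Our principal result consists of the next two theorems, proved in Sections 6 and 7.

**Theorem 6.** *Assume Setting 2. For every $\phi\in L^2_0(\mu)$,*

$$\varepsilon^{-1}K\phi^\sigma\to\tau\,\theta_+W\phi,\tag{4.4}$$

*and*

$$\lim_{\sigma\to0}\mathcal R_\infty(f,\phi)=\begin{cases}0&\text{if }\theta>0,\\[2pt] \int\phi^2d\mu&\text{if }\theta<0.\end{cases}$$

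**Theorem 7.** *There is a universal constant $C$ such that, for every $m\ge1$,*

$$\theta>0\ \text{ if }\ \frac1\tau\le\frac{m+4}2,\qquad\quad\theta<0\ \text{ if }\ \frac1\tau\ge\frac{m+4}2+Ce^{-m/8}.$$

We do not determine the sign of $\theta$ inside this window, and we have not optimized $C$. Specific cases can be checked directly. For $m=40$, formulas (7.1) and (7.2) give $\theta>0$ at $1/\tau=22$ and $\theta<0$ at $1/\tau=22.1$.

The law also decides whether InfoNCE learns what the spectral loss learns.

**Corollary 8.** *Assume Setting 2 and fix $i\ge2$. Let $\psi_i$ be a normalized $i$th eigenfunction of $I-A$, with eigenvalues in increasing order. Then $\|\Pi\psi_i\|\to1$ if $\theta>0$, and $\|\Pi\psi_i\|\to0$ if $\theta<0$.*

**A realizability result.** The last theorem, proved in Section 8, transfers the law to networks.

**Theorem 9.** *There are normalized ReLU networks with two hidden layers and $O(\sigma^{-6d})$ neurons that satisfy Setting 3. For any encoders in Setting 3 and any $\phi\in L^2_0(\mu)$, the limit (4.4) holds, and:*

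1. *if $\theta>0$, then $\mathcal R_{b/\sqrt\varepsilon}(f,\phi)\to0$ for some $b<\infty$;*
2. *if $\theta\le0$, then $\mathcal R_{b/\sqrt\varepsilon}(f,\phi)\to\int\phi^2d\mu$ for every $b<\infty$.*

The size bound is crude and serves only to show that Setting 3 is attainable. A Taylor expansion of the logarithm shows that the loss with $n$ independent negatives differs from (2.1) by a constant plus $O(1/n)$, uniformly in $f$. Setting 3 therefore also covers minimization of that loss to accuracy $o(\varepsilon^2)$ when $n\varepsilon^2\to\infty$.

## 5. Kernel consistency of InfoNCE minimizers

### 5.1 From profile to encoder

**Proposition 10.** *We have $\limsup\mathcal L^*/\varepsilon\le J(\kappa)\bar\omega$.*

*Proof.* Let $\psi(v)=\psi_0(|v|^2)$, with $\psi_0$ smooth and compactly supported, $\int\psi=0$ and $\int\psi^2=1$. Put $k=\psi*\psi\in\mathcal K$, so that $\int k=0$.

Such $k$ bring $J(k)$ arbitrarily close to $J(\kappa)$. Indeed, approximate the square root of the spectral density of $\kappa$, in $L^4\cap L^2((1+|\xi|^2)d\xi)$, by radial functions in $C_c^\infty(\mathbb R^m\setminus\{0\})$. Their inverse Fourier transforms are radial Schwartz functions of mean zero. These are in turn Schwartz limits of compactly supported radial functions of mean zero. After normalization we get $k\to\kappa$ in $L^2$ and $E(k)\to E(\kappa)$, hence $J(k)\to J(\kappa)$.

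Fix $\psi$, and identify $\mathcal H$ with $L^2(\mathcal V)$. For $x\in\mathcal M$, let $F(x)$ be the unit vector proportional to $z\mapsto\psi_0(\omega(x)|x-z|^2/\ell^2)$, and let $f=F\circ\pi$. By (2.4), uniformly in $x$ and locally uniformly in $v$,

$$F(x)\cdot F(\exp_x\ell v)\to k(\sqrt{\omega(x)}\,v),\qquad\ell^2|\nabla F(x)|^2\to\omega(x)E(k).$$

Also $|\nabla^2F|\le C\ell^{-2}$, and $F(x)\cdot F(x')=0$ when $|x-x'|>C\ell$.

Outside an event of probability $O(\sigma^\infty)$, we have $f(Y)=F(X)+\sigma\nabla F(X)P_XG+O(\varepsilon|G|^2)$. Therefore

$$\mathcal A(f)=\tfrac12\mathbb E|f(Y)-f(Y')|^2=\varepsilon E(k)\bar\omega+o(\varepsilon).$$

For $p\in\mathcal M$, the function $H_p(x)=e^{\beta F(p)\cdot F(x)}-1$ is $C/\ell$-Lipschitz and is supported within distance $C\ell$ of $p$. By (2.3), $\mathbb E|H_p(\pi Y^-)-H_p(X^-)|\le C\varepsilon\sigma/\ell$. With $p=\pi(y)$ it follows that, uniformly in $y$,

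$$\log Z(y)\le Z(y)-1=\int H_p\,d\mu+o(\varepsilon)=\varepsilon\,\omega(p)\int(e^{\beta k}-1)+o(\varepsilon).$$

The last integral equals $\int\Phi(\beta k)$ because $\int k=0$. Hence $\mathcal L(f)\le\varepsilon J(k)\bar\omega+o(\varepsilon)$. ∎

### 5.2 From encoder to profile

We extract a local spectrum, in the manner of Wigner measures (Lions and Paul, 1993). On the tangent bundle define

$$k_\sigma(x,v)=u(x)\cdot u(\exp_x\ell v)\in[-1,1].$$

We record two facts. First, if $k_\sigma\to k$ weakly\* in $L^\infty$, or strongly in $L^1_{\rm loc}$, then in the same sense

$$u(\exp_x\ell v)\cdot u(\exp_x\ell v')\to k(x,v'-v).\tag{5.1}$$

To see this, write the left side as $k_\sigma(x_1,w)$, where $x_1=\exp_x\ell v$ and $\exp_{x_1}\ell w=\exp_x\ell v'$. In a local orthonormal frame, the map $(x,v,v')\mapsto(x_1,v,w)$ converges in $C^1_{\rm loc}$ to the diffeomorphism $(x,v,v'-v)$. A change of variables gives (5.1).

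Second, fix a smooth, radial, compactly supported probability density $\eta$ on $\mathbb R^m$ with identity covariance, and let $\eta_\delta=\delta^{-m}\eta(\cdot/\delta)$. For fixed $\delta>0$,

$$\iint|u(\exp_x\ell v)-u(x)|^2\eta_\delta(v)\,dv\,d\mu(x)\le(1+o(1))\,\delta^2\ell^2\!\int|\nabla u|^2d\mu\le(1+o(1))\,\delta^2\frac{\mathcal A(f)}\varepsilon.\tag{5.2}$$

The first inequality follows by integrating $\nabla u$ along geodesics, since the geodesic flow preserves $\eta_\delta(v)\,dv\,d\mathcal V$ and $\rho$ is continuous and positive. The second is (2.2).

**Proposition 11.** *Suppose that, along a sequence, $\mathcal A(f)/\varepsilon\to a<\infty$ and $k_\sigma\to k$ weakly\*. Then for almost every $x$, the function $k(x,\cdot)$ agrees almost everywhere with the characteristic function of a symmetric probability measure, and $\int E(k(x,\cdot))\,d\mu(x)\le a$.*

*Proof.* The left side of (5.1) is a positive semidefinite kernel in $(v,v')$. Testing against a countable dense family shows that $k(x,\cdot)$ is of positive type for almost every $x$. By Bochner's theorem it agrees almost everywhere with the Fourier transform of a symmetric positive measure $\alpha_x$ of mass at most one.

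By (2.2), $|u|^2\to1$ in $L^1(\mu)$. Passing to the limit in (5.2) gives

$$\int\frac2{\delta^2}\Big[1-\alpha_x(\mathbb R^m)+\int\big(1-\hat\eta(\delta\xi)\big)\,d\alpha_x(\xi)\Big]d\mu(x)\le a,$$

where $\hat\eta$ is the characteristic function of $\eta$. Both terms in the bracket are nonnegative, and $2\delta^{-2}(1-\hat\eta(\delta\xi))\to|\xi|^2$ as $\delta\to0$. Fatou's lemma finishes the proof. ∎

### 5.3 Proof of Theorem 5

Let $\bar f=\int f\,d\nu$ and $b(y)=\beta f(y)\cdot\bar f$. Since $\beta K(y,\cdot)-b(y)$ has mean zero,

$$\mathbb E\log Z(Y)=\beta|\bar f|^2+\mathbb E\log\Big(1+\int\Phi\big(\beta K(Y,\cdot)-b(Y)\big)\,d\nu\Big).\tag{5.3}$$

Both terms are nonnegative. Proposition 10 thus gives $\mathcal A(f)+|\bar f|^2=O(\varepsilon)$.

Fix $L$. Conditionally on $(X,Y)$, split the integral in (5.3) as $n_1+n_2$, the contributions of $U_L$ and $U_L^c$. The sum is bounded, and $n_1=O_L(\varepsilon)$ by (2.3). Hence

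$$\log(1+n_1+n_2)\ge n_1+cn_2-O_L(\varepsilon^2),\qquad\mathbb E[K^2;U_L^c]\le C\,\mathbb En_2+2|\bar f|^2,$$

with $c,C$ independent of $L$. By (2.2) and (2.3),

$$\mathbb E\big[\,|K(Y,Y^-)-u(X)\cdot u(X^-)|+|b(Y)|\,;\,U_L\big]=O_L(\varepsilon^{3/2}).\tag{5.4}$$

Substituting $X^-=\exp_X\ell v$ in $\mathbb En_1$, we obtain

$$\frac{\mathbb E\log Z(Y)}\varepsilon\ge\int\rho(x)\int_{|v|\le L}\Phi(\beta k_\sigma)\,dv\,d\mu+\frac c\varepsilon\,\mathbb E[K^2;U_L^c]-o(1).$$

From any sequence $\sigma\to0$, extract a subsequence along which $k_\sigma\to k$ weakly\*, $\mathcal A(f)/\varepsilon\to a$, and the limits

$$d_L=\lim\iint_{|v|\le L}(k_\sigma-k)^2\,dv\,d\mu,\qquad t_L=\lim\varepsilon^{-1}\mathbb E[K^2;U_L^c]$$

exist for all integers $L$. Since $\Phi$ is strongly convex on $[-\beta,\beta]$,

$$J(\kappa)\bar\omega\ \ge\ \liminf\frac{\mathcal L(f)}\varepsilon\ \ge\ \beta a+\int\rho\int_{|v|\le L}\Phi(\beta k)\,dv\,d\mu+c(d_L+t_L).$$

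On the other hand, Proposition 11 and (3.3) give $\beta a+\int\rho\int_{\mathbb R^m}\Phi(\beta k)\,dv\,d\mu\ge J(\kappa)\bar\omega$. Letting $L\to\infty$ forces equality. Therefore $k(x,\cdot)=\kappa_x$, $a=E(\kappa)\bar\omega$, and

$$c(d_L+t_L)\le\int\rho\int_{|v|>L}\Phi(\beta\kappa_x)\,dv\,d\mu .$$

The right side does not depend on the subsequence and tends to zero as $L\to\infty$. This proves (4.1) and (4.3). Since $d_L$ increases with $L$, every $d_L$ vanishes, so

$$k_\sigma(x,v)\to\kappa_x(v)\quad\text{in }L^2_{\rm loc}.\tag{5.5}$$

Together with (5.4), this proves (4.2). ∎

## 6. The zero–one law for linear probes

### 6.1 Outline for the proof of Theorem 6

Setting 2 is in force throughout this section. Define the symmetric kernels

$$Q(y,y')=\frac{e^{\beta K(y,y')}}2\Big(\frac1{Z(y)}+\frac1{Z(y')}\Big),\qquad N(y,y')=\Phi(\beta K(y,y')).$$

The proof rests on three propositions, established in Sections 6.3–6.5. The first is complementary slackness for the convex problem in $K$.

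**Proposition 12.** *There is a bounded function $\lambda\ge0$ such that $T=\lambda-A+Q$ satisfies $T\succeq0$ and $Tf=0$.*

The second gives a priori bounds and isolates the large rank-one part of $Q$.

**Proposition 13.** *We can write $Q=j\otimes j+\beta K+N+R$, where $j\to1$ uniformly and*

$$\|K\|_{\rm op}=O(\varepsilon),\qquad\|R\|_{\rm op}=o(\varepsilon),\qquad\|\Pi1\|=o(1).$$

*Moreover,*

$$\sup|Qf|=O(\varepsilon),\qquad\Big\|f\cdot Qf-\int(e^{\beta K}-1)K(\cdot,y')\,d\nu(y')\Big\|=o(\varepsilon).\tag{6.1}$$

The third identifies the limit of the remaining part of $T$. We have no pointwise bound on $(1-\lambda)/\varepsilon$, so the test functions must be adapted to $f$.

**Proposition 14.** *For every $\phi\in C^\infty(\mathcal M)$ there are $h_\sigma\to\phi$ such that $\varepsilon^{-1}(\lambda-A+N)h_\sigma\to-\theta\omega\phi$.*

### 6.2 Proof of Theorem 6 and Corollary 8

Set

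$$S=\varepsilon^{-1}(T-\beta K)=\varepsilon^{-1}(\lambda-A+N+R+j\otimes j).$$

The operators $T$ and $K$ are positive semidefinite, and $TK=0$. Hence

$$\beta K/\varepsilon=S_-,\qquad\Pi=\mathbf 1_{(-\infty,0)}(S).\tag{6.2}$$

Let $\phi$ be smooth with mean zero. Take $h_\sigma\to\phi$ and $h^1_\sigma\to1$ from Proposition 14. Since $\langle j,h_\sigma\rangle\to0$ and $\langle j,h^1_\sigma\rangle\to1$, there are $t_\sigma\to0$ for which $\tilde h_\sigma=h_\sigma+t_\sigma h^1_\sigma$ satisfies $\langle j,\tilde h_\sigma\rangle=\varepsilon\theta\int\omega\phi\,d\mu$. Then

$$\tilde h_\sigma\to\phi,\qquad S\tilde h_\sigma\to-\theta W\phi .\tag{6.3}$$

We claim that, for every $\chi\in C_0(\mathbb R)$ and $\phi\in L^2_0(\mu)$,

$$g_\sigma\to\phi\quad\Longrightarrow\quad\chi(S)g_\sigma\to\chi(-\theta W)\phi .\tag{6.4}$$

Work in the complexified spaces, and first take $\chi(t)=(t\pm\mathrm i)^{-1}$. Suppose $\phi=(-\theta W\pm\mathrm i)\psi$, with $\psi$ smooth and of mean zero, and take $\tilde h_\sigma\to\psi$ as in (6.3). Then

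$$\|\chi(S)g_\sigma-\tilde h_\sigma\|\le\|g_\sigma-(S\pm\mathrm i)\tilde h_\sigma\|\to0.$$

Such $\phi$ are dense, so (6.4) holds for these two $\chi$. The functions satisfying (6.4) form a uniformly closed algebra, and the Stone–Weierstrass theorem proves the claim.

By Proposition 13, $S\succeq-C$. Thus $t_-$ agrees with one fixed function in $C_0(\mathbb R)$ on the spectra of $S$ and $-\theta W$. Now (6.2) and (6.4) give (4.4).

Suppose $\theta>0$. Choose $\chi\in C_c((-\infty,0))$ equal to one on the spectrum of $-\theta W$. Then $\chi(S)\phi^\sigma$ lies in the feature space and converges to $\phi$. Hence $\|(I-\Pi)\phi^\sigma\|\to0$ and $\mathcal R_\infty(f,\phi)\to0$.

Suppose $\theta<0$, and choose instead $\chi\in C_c((0,\infty))$ equal to one on that spectrum. Then $\chi(S)\phi^\sigma$ is orthogonal to the feature space and converges to $\phi$, so $\|\Pi\phi^\sigma\|\to0$. Because $\|\Pi1\|\to0$, for small $\sigma$ every feature $h$ has variance at least $\|h\|^2/2$. For every $a\in\mathbb R$, therefore,

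$$\mathbb E(\phi(X)-a-h(Y))^2\ge\int\phi^2d\mu-2\|\Pi\phi^\sigma\|\,\|h\|+\tfrac12\|h\|^2\ge\int\phi^2d\mu-2\|\Pi\phi^\sigma\|^2 .$$

The zero probe gives the matching upper bound. This proves Theorem 6.

For the corollary, apply the min–max principle to an $i$-dimensional space of smooth functions on $\mathcal M$. This gives $\mathcal E(\psi_i)=O(\sigma^2)$. By (2.2) and Rellich's theorem, every sequence $\sigma\to0$ has a subsequence along which $\psi_i\to\phi$ for some $\phi\in L^2_0(\mu)$. Then $\|\psi_i-\phi^\sigma\|\to0$, and the two preceding paragraphs apply. ∎

### 6.3 Proof of Proposition 12

A bounded symmetric perturbation $H$ of the kernel changes the loss by

$$\beta\,\mathbb E[Q(Y,Y^-)H(Y,Y^-)]-\beta\,\mathbb EH(Y,Y')+O(\|H\|_\infty^2).$$

Let $V=(A-Q)f$, a bounded map. Comparing $f$ with $(1-t)f+tf_1$ gives $\langle V,f\rangle\ge\langle V,f_1\rangle$ for every encoder $f_1$. Take $f_1=V/|V|$ where $V\ne0$. Since $|f|\le1$, we get $V\cdot f=|V|$ almost everywhere. With $\lambda=|V|$, this means $V=\lambda f$ and $V\cdot f=\lambda$. In particular $Tf=0$.

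For bounded scalar $h$, compare $f$ with $(\sqrt{1-th^2}\,f,\sqrt t\,h)$. The kernel changes by

$$t\Big(h(y)h(y')-\tfrac12\big(h(y)^2+h(y')^2\big)K(y,y')\Big)+O(t^2).$$

Hence $0\le\langle h,(Q-A)h\rangle+\int h^2\,V\cdot f\,d\nu=\langle h,Th\rangle$. Since $T$ is bounded, $T\succeq0$. ∎

### 6.4 Proof of Proposition 13

**Step 1: localization.** We show that

$$\lambda-A\succeq-C\varepsilon,\tag{6.5}$$

using the IMS localization argument (Cycon et al., 1987). Choose smooth $\chi_i$ on $\mathbb R^d$, each supported in a ball of radius $C\ell$, such that

$$\sum_i\chi_i^2=1,\qquad\sum_i(\chi_i(y)-\chi_i(y'))^2\le C|y-y'|^2/\ell^2 .$$

We have $T\succeq0$ and $0\le Q(y,y')\le e^{2\beta}$. With (2.3), these give

$$\langle\chi_ih,(\lambda-A)\chi_ih\rangle\ge-e^{2\beta}\|\chi_ih\|_{L^1(\nu)}^2\ge-C\varepsilon\|\chi_ih\|^2 .$$

The sum over $i$ of the left sides exceeds $\langle h,(\lambda-A)h\rangle$ by

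$$\tfrac12\mathbb E\Big[h(Y)h(Y')\sum_i(\chi_i(Y)-\chi_i(Y'))^2\Big]\le C\varepsilon\,\mathbb E\big[|h(Y)h(Y')|\,|G-G'|^2\big]\le C\varepsilon\|h\|^2 .$$

The last step is Cauchy–Schwarz given $X$, since $\mathbb E[h(Y)^2h(Y')^2\mid X]=\mathbb E[h(Y)^2\mid X]^2$. This proves (6.5).

**Step 2: decomposition.** Let $\gamma=\|K\|_{\rm op}$. Theorem 5 gives $\gamma^2\le\mathbb EK(Y,Y^-)^2=O(\varepsilon)$, so $\gamma\to0$. The map $w\mapsto w\cdot f$ and its adjoint have norm $\sqrt\gamma$:

$$\|w\cdot f\|\le\sqrt\gamma\,|w|,\qquad\Big|\int hf\,d\nu\Big|\le\sqrt\gamma\,\|h\|.\tag{6.6}$$

In particular, $\|K(y,\cdot)\|^2\le\gamma$ for every $y$. The Schur test then gives $\|N\|_{\rm op}\le C\gamma$, and the Schur product theorem gives $N\succeq0$.

Let $B=\beta K+N$, whose kernel is $e^{\beta K}-1$, and let $\zeta=1/Z-1$. Since $Z-1=B1$,

$$\sup_y\|B(y,\cdot)\|+\sup|\zeta|\le C\sqrt\gamma,\qquad\|B\|_{\rm op}+\|\zeta\|\le C\gamma .$$

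With $j=1+\zeta/2$, direct expansion gives $Q=j\otimes j+B+R$, where

$$R(y,y')=\tfrac12(\zeta(y)+\zeta(y'))B(y,y')-\tfrac14\zeta(y)\zeta(y').$$

Thus $\|R\|_{\rm op}\le C\gamma^{3/2}$ and $\sup_y\|R(y,\cdot)\|\le C\gamma$.

**Step 3: conclusion.** If $h$ is a unit vector in the feature space, then $Th=0$. By (6.5),

$$\langle j,h\rangle^2+\beta\langle h,Kh\rangle\le C\varepsilon+C\gamma^{3/2}.$$

Taking a top eigenvector of $K$ and using $\gamma\to0$, we get $\gamma=O(\varepsilon)$. The same inequality then gives $\|\Pi j\|=O(\sqrt\varepsilon)$, and so $\|\Pi1\|=O(\sqrt\varepsilon)$.

The vector $w=\int jf\,d\nu=\int(\Pi j)f\,d\nu$ has norm $O(\varepsilon)$ by (6.6). Finally, $Qf=jw+Bf+Rf$, and (6.6) gives

$$\sup|Bf|=O(\varepsilon),\qquad\sup|Rf|=O(\varepsilon^{3/2}),\qquad\|w\cdot f\|=O(\varepsilon^{3/2}).$$

These bounds imply (6.1). ∎

### 6.5 Proof of Proposition 14

We begin with a consequence of Theorem 5.

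**Lemma 15.** *Let $\Psi$ be smooth with $\Psi(0)=\Psi'(0)=0$. If $h_\sigma\to\phi$, then*

$$\varepsilon^{-1}\int\Psi(K(\cdot,y'))\,h_\sigma(y')\,d\nu(y')\to\Big(\int_{\mathbb R^m}\Psi(\kappa)\Big)\,\omega\phi .$$

*Proof.* We have $\sup_y\int|\Psi(K(y,\cdot))|\,d\nu\le C\gamma=O(\varepsilon)$. The rescaled operators are therefore uniformly bounded on $L^2$ and $L^\infty$, and we may assume that $\phi$ is continuous and $h_\sigma=\phi^\sigma$. The left side, evaluated at $Y$, is then $\varepsilon^{-1}\mathbb E[\Psi(K(Y,Y^-))\phi(X^-)\mid X,Y]$. By (4.2) and (4.3), it converges in $L^1$ to

$$\rho(X)\phi(X)\int\Psi(\kappa_X)=\omega(X)\phi(X)\int\Psi(\kappa).$$

Since it is bounded, it also converges in $L^2$. ∎

**Step 1: eliminating the multiplier.** For bounded $g:\mathbb R^d\to\mathcal H$, the equation $\lambda f=(A-Q)f$ gives

$$(\lambda-A)(f\cdot g)=-g\cdot Qf-\Gamma(f,g)+f\cdot(I-A)g .\tag{6.7}$$

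Here we used $A(f\cdot g)-g\cdot Af=\Gamma(f,g)+f\cdot(A-I)g$. The multiplier is absent from the right side, as in the conservation law for harmonic maps into spheres (Hélein, 2002).

We take $g=\phi u_\delta$, where $0<\delta\le1$ and

$$u_\delta(x)=\ell^{-m}\int_{\mathcal M}\eta_\delta(|x-z|/\ell)\,u(z)\,d\mathcal V(z).$$

For fixed $\delta$, both $u_\delta$ and $g$ satisfy the hypothesis of Lemma 2. By (2.4), the quantities $u_\delta(x)$, $\ell\nabla u_\delta(x)$ and $\ell^2\Delta u_\delta(x)$ equal, up to a uniform $o(1)$, the integrals of $v\mapsto u(\exp_x\ell v)$ against $\eta_\delta$, $-\nabla\eta_\delta$ and $\Delta\eta_\delta$. In particular, (2.2) and (5.2) give

$$\limsup\|f-u_\delta\|\le C\delta.\tag{6.8}$$

Replacing $\pi(Y)$ by $X$ in any of these three quantities costs $O_\delta(\sigma|G|/\ell)$, which is negligible here and below.

**Step 2: the derivative terms.** For $\delta,\delta'\in[0,1]$, with $\eta_0$ the Dirac mass, put

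$$e_{\delta,\delta'}(x)=-(\eta_\delta*\eta_{\delta'}*\Delta\kappa_x)(0).$$

This is jointly continuous in $(x,\delta,\delta')$, and $e_{0,0}=E(\kappa)\omega$. By (5.1), (5.5) and integration by parts,

$$-\ell^2u\cdot\Delta u_\delta\to e_{\delta,0},\qquad\ell^2\nabla u_\delta\cdot\nabla u_{\delta'}\to e_{\delta,\delta'}$$

for $\delta,\delta'>0$. The convergence is bounded and in $L^1(\mu)$, hence in $L^2(\mu)$. Derivatives falling on $\phi$ are smaller by a factor $\ell$, so Lemma 2 and (2.2) give

$$\varepsilon^{-1}f\cdot(I-A)g\to\phi\,e_{\delta,0},\qquad\varepsilon^{-1}\Gamma(u_{\delta'},g)\to2\phi\,e_{\delta,\delta'}.\tag{6.9}$$

Now expand $\mathcal E(f-u_{\delta'})$. Using $\mathcal E(f)\le\mathcal A(f)$, (4.1), and (6.9) with $\phi=1$, we obtain

$$\limsup\varepsilon^{-1}\mathcal E(f-u_{\delta'})\le\int(e_{0,0}-2e_{\delta',0}+e_{\delta',\delta'})\,d\mu,$$

which tends to zero with $\delta'$. On $\mathcal N$ we have $\Gamma(g,g)\le C_\delta\varepsilon$. By Cauchy–Schwarz,

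$$\|\Gamma(f-u_{\delta'},g)\|^2\le C_\delta\,\varepsilon\,\mathcal E(f-u_{\delta'})+O(\sigma^\infty).$$

Letting first $\sigma\to0$ and then $\delta'\to0$, we conclude from (6.9) that

$$\varepsilon^{-1}\Gamma(f,g)\to2\phi\,e_{\delta,0}.\tag{6.10}$$

**Step 3: conclusion.** By (6.1) and Lemma 15,

$$\varepsilon^{-1}f\cdot Qf\to(\Lambda-E(\kappa))\,\omega,\qquad\varepsilon^{-1}|g\cdot Qf-\phi\,f\cdot Qf|\le C|f-u_\delta| .$$

Put $h^\delta=f\cdot g$. Since $\mathbb E[1-|f(Y)|^2]\le\mathcal A(f)\to0$, formulas (6.7)–(6.10) show that both

$$h^\delta(Y)-\phi(X)\qquad\text{and}\qquad\varepsilon^{-1}(\lambda-A)h^\delta(Y)+\big[(\Lambda-E(\kappa))\omega+e_{\delta,0}\big]\phi(X)$$

have $L^2$ norm at most $C\delta+o(1)$. As $e_{\delta,0}\to E(\kappa)\omega$ uniformly, we may let $\delta\to0$ slowly with $\sigma$. This yields $h_\sigma\to\phi$ with $\varepsilon^{-1}(\lambda-A)h_\sigma\to-\Lambda\omega\phi$. Lemma 15 gives $\varepsilon^{-1}Nh_\sigma\to P\omega\phi$. Adding the two limits proves the proposition. ∎

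## 7. Proof of Theorem 7

In this section all constants are universal. Write $s=\beta\kappa$ and $I_n=\int\kappa^n$. For $n\ge2$, the function $\kappa^n$ is an integrable characteristic function, so $I_n\ge0$.

**Step 1: a dilation identity.** The function $J(\kappa(t\,\cdot))=\beta t^2E(\kappa)+t^{-m}P$ is minimal at $t=1$. Hence $2\beta E(\kappa)=mP$. Substituting in (3.1) and expanding the exponential gives

$$\beta\theta=\int\Big[s(e^s-1)-\Big(\beta-\frac m2\Big)\Phi(s)\Big]=P\Big(\frac{m+4}2-\beta+\Sigma\Big),\tag{7.1}$$

where

$$\Sigma=\frac1P\sum_{n\ge3}\frac{(n-2)\beta^nI_n}{n!}.$$

Since $I_4>0$, we have $\Sigma>0$. This proves the first assertion.

**Step 2: the range $\beta\le C_0m$.** For $n\ge2$ and $p=n/(n-1)$, the sharp Hausdorff–Young inequality (Beckner, 1975) states that

$$\|\mathcal Fg\|_n\le(p^{1/p}n^{-1/n})^{m/2}\|g\|_p,$$

where $\mathcal F$ has kernel $e^{2\pi\mathrm i\xi\cdot v}$. Write $\kappa=\mathcal Fg$ with $g$ a probability density. Interpolation gives $\|g\|_p^n\le\|g\|_2^2=I_2$, so

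$$I_n\le c_n^{m/2}I_2,\qquad c_n=\frac1n\Big(1+\frac1{n-1}\Big)^{n-1}.$$

Since $P\ge\beta^2I_2/2$,

$$\Sigma\le\sum_{n\ge3}\frac{2(n-2)\beta^{n-2}}{n!}\,c_n^{m/2}.\tag{7.2}$$

For $n\ge3$ we have $c_n\le\min(3/4,e/n)$. Given $C_0\ge1$, choose $n_0\ge e^{2C_0+3}$. If $\beta\le C_0m$, the terms with $n\le n_0$ sum to at most $2n_0(C_0m)^{n_0}(3/4)^{m/2}$. The others sum to at most $2e^\beta e^{-(C_0+1)m}\le2e^{-m}$. As $\frac12\log\frac43>\frac18$, we get $\Sigma<Ce^{-m/8}$.

By (7.1), it remains to find a universal $C_0$ such that $\theta<0$ whenever $\beta\ge C_0m$.

**Step 3: large $\beta$ when $m\ge3$.** The marginal of the spectral measure on three coordinates is rotation invariant. Hence $\kappa$ is a mixture of dilates of $\Omega(r)=\sin r/r$. Now

$$2(1-\Omega)+r\Omega'=2+\cos r-\frac{3\sin r}r .$$

This is positive for $r>0$, because $r-3\sin r/(2+\cos r)$ has derivative $(1-\cos r)^2/(2+\cos r)^2$. It is asymptotic to $r^4/60$ at zero and has lower limit one at infinity. It therefore dominates $2c_0(1-\Omega)^2$ for some $c_0\in(0,1]$. With $D=\beta-s$, Jensen's inequality gives

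$$-\tfrac12\,v\cdot\nabla s\le D-c_0D^2/\beta .$$

Choose $s_0>0$ such that $c_0e^t/8>2+t$ for all $t\ge s_0$. The function $(e^s-e^{s_0})_+$ is Lipschitz with compact support. Integrating the divergence of $v\,(e^s-e^{s_0})_+$ yields

$$\int_{s>s_0}\Big[e^s\Big(\frac m2-D+\frac{c_0D^2}\beta\Big)-\frac m2e^{s_0}\Big]\le0.\tag{7.3}$$

By (7.1), $-\beta\theta=\int F$, where $F=(\beta-m/2)\Phi(s)-s(e^s-1)$. We have $s(e^s-1)\le(2+s_+)\Phi(s)$. For $s\ge0$ this follows by comparing power series, and for $s\le0$ by differentiating twice. Hence $F\ge0$ on $\{s\le s_0\}$ once $\beta\ge m/2+2+s_0$.

On $\{s>s_0\}$ we have $F\ge e^s(D-m/2)-\beta(1+s)$. Add $1+c_0/\beta$ times the left side of (7.3), and use $m/2-D+D^2\ge(1+D^2)/2$. If also $\beta\ge me^{s_0}$, we obtain

$$-\beta\theta\ge\int_{s>s_0}\Big[\frac{c_0}{2\beta}\,e^s(1+D^2)-\beta(2+s)\Big].$$

Where $s\le\beta/2$, we have $D\ge\beta/2$, and the integrand is positive by the choice of $s_0$. Where $s>\beta/2$, it is at least $c_0e^{\beta/2}/(2\beta)-\beta(2+\beta)$, which is positive for large $\beta$. The domain contains a neighborhood of the origin. Thus $\theta<0$ for $\beta\ge C_0m$.

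**Step 4: large $\beta$ when $m\le2$.** Apply (3.2) to $k=\kappa(\cdot/2)$, multiply by four, and subtract the definition of $\Lambda$. This gives $3\Lambda\le\int(e^s-1)(4k-\kappa)$, that is,

$$3\theta\le\int s(4k-\kappa)-\int\Phi(s)(3-4k+\kappa).$$

The first integral is at most $(4\cdot2^{m/2}-1)\beta I_2\le7\beta I_2$. Also

$$3-4\cos(t/2)+\cos t=2(1-\cos(t/2))^2\ge\tfrac18(1-\cos t)^2,$$

so Jensen's inequality gives $3-4k+\kappa\ge(1-\kappa)^2/8$. It suffices to prove, with $L=57$, that

$$\int\Phi(s)(1-\kappa)^2\ge L\beta I_2.\tag{7.4}$$

Since $1-\kappa(2v)\le4(1-\kappa(v))$, the set $\{\kappa>1/2\}$ has at least twice the volume of $\{\kappa>7/8\}$. Hence $\int_{\kappa\ge0}\kappa^2\le5\int_{0\le\kappa\le7/8}\kappa^2$. For $\beta\ge640(L+L^2)$ it follows that

$$\int_{\kappa\ge0}\Phi(s)(1-\kappa)^2\ge\frac{\beta^2}{640}\int_{\kappa\ge0}\kappa^2\ge\beta\int_{\kappa\ge0}(L\kappa^2+L^2\kappa^3).$$

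Where $\kappa<0$, the inequalities $\Phi(-t)\ge t^2/(2+t)$ and $1/t\ge2L-L^2t$, valid for $t>0$, give

$$\Phi(s)(1-\kappa)^2\ge\frac{\beta\kappa^2}{2/\beta+|\kappa|}\ge\beta(L\kappa^2+L^2\kappa^3).$$

Adding the two regions and using $I_3\ge0$ proves (7.4). ∎

## 8. Proof of Theorem 9

**Construction of the network.** Let $f_*$ be a minimizer. Partition $\mathbb R^d$ into cubes of side $\sigma^6$, and let $f_1$ be the $\nu$-average of $f_*$ on each cube. Jensen's inequality, applied in each variable, shows that this does not increase $\mathbb E\log Z$.

Let $r_x$ be the density of $N(x,\sigma^2I)$ with respect to $\nu$, so that $u(x)=\int r_xf\,d\nu$. For $x\in\mathcal M$,

$$|\nabla\log r_x(y)|=\sigma^{-2}\,\big|x-\mathbb E[X\mid Y=y]\big|\le C\sigma^{-2}.$$

Thus $r_x$ varies by a factor $1+O(\sigma^4)$ on each cube, and averaging changes $u$ by $O(\sigma^4)$. By (2.2), $\mathcal L(f_1)\le\mathcal L^*+O(\sigma^4)$.

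Let $C_1,\dots,C_n$ be the cubes meeting $\mathcal N$, so that $n=O(\sigma^{-6d})$. Raise the diagonal of the Gram matrix of the values $f_1(C_i)$ to one. The result is the Gram matrix of unit vectors $v_i\in\mathbb R^n$. Let $f_2$ equal $v_i$ on $C_i$, and equal a further unit vector $v_0\perp\mathbb R^n$ elsewhere. Raising the diagonal does not increase $\mathcal A$. By (2.3), it increases $\mathbb E\log Z$ by at most $C\sum_i\nu(C_i)^2=O(\sigma^{6m})$. The remaining region contributes $O(\sigma^\infty)$. Hence

$$\mathcal L(f_2)\le\mathcal L^*+O(\sigma^4)=\mathcal L^*+o(\varepsilon^2).$$

For $C_i=\prod_l[a_l,b_l)$ and small $t>0$, define

$$\chi_i(y)=\Big(1-t^{-1}\sum_{l=1}^d\big[(a_l+t-y_l)_++(y_l-b_l+t)_+\big]\Big)_+ .$$

The map $g=v_0+\sum_i\chi_i\,(v_i-v_0)$ is a nonvanishing ReLU network with two hidden layers and $O(n)$ neurons. As $t\to0$, we have $g/|g|\to f_2$ almost everywhere, and the losses converge by bounded convergence. A small $t$ gives the required network.

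**Stability.** Let $f$ be as in Setting 3, and let $K_*$ be the kernel of $f_*$. Along the segment from $K_*$ to $K$, the loss has nonnegative initial derivative. Its second derivative is $\beta^2$ times an average of variances of $(K-K_*)(y,\cdot)$, taken under probability measures with density at least $e^{-2\beta}$ with respect to $\nu$. Therefore

$$\int\operatorname{Var}_\nu\big((K-K_*)(y,\cdot)\big)\,d\nu(y)\le C(\mathcal L(f)-\mathcal L^*)=o(\varepsilon^2).$$

Since $\phi^\sigma$ has mean zero, $\|(K-K_*)\phi^\sigma\|=o(\varepsilon)$. Thus (4.4) holds for $K$.

If $\theta>0$, put $\psi=(\tau\theta W)^{-1}\phi$ and $w=\varepsilon^{-1}\int\psi^\sigma f\,d\nu$. Then

$$w\cdot f=\varepsilon^{-1}K\psi^\sigma\to\phi,\qquad|w|^2=\varepsilon^{-2}\langle\psi^\sigma,K\psi^\sigma\rangle=O(1/\varepsilon).$$

If $\theta\le0$ and $|w|\le b/\sqrt\varepsilon$, then

$$|\langle\phi^\sigma,w\cdot f\rangle|\le b\,\langle\phi^\sigma,\varepsilon^{-1}K\phi^\sigma\rangle^{1/2}\to0$$

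uniformly in $w$. Every such probe has risk at least $\int\phi^2d\mu-o(1)$, and the zero probe attains $\int\phi^2d\mu$. ∎

## Appendix A. Proof of Lemma 1

Take a minimizing sequence of kernels $K_n$. By convexity and Mazur's lemma, we may assume that $K_n\to K$ in $L^2(\nu\otimes\nu)$ and almost everywhere. The law of $(Y,Y')$ is absolutely continuous with respect to $\nu\otimes\nu$, so the losses converge to the loss of $K$.

The operator $K$ is positive semidefinite and Hilbert–Schmidt. Write $K=\sum_ia_i\,e_i\otimes e_i$ and set $f=(\sqrt{a_i}\,e_i)_i$. For every Borel set $U$, Fatou's lemma gives

$$\int_U|f|^2d\nu=\operatorname{tr}(\mathbf 1_UK\mathbf 1_U)\le\liminf\operatorname{tr}(\mathbf 1_UK_n\mathbf 1_U)\le\nu(U).$$

Hence $|f|\le1$ almost everywhere. After a change on a null set, $f$ is a minimizing encoder. ∎

## Appendix B. Proof of Lemma 2

Put $r=\log(1/\sigma)$. Fix $y\in\mathcal N$, and let $p=\pi(y)$. The vector $y-p$ is normal at $p$, so smoothness and compactness give $|(x-p)\cdot(y-p)|\le C|x-p|^2|y-p|$ for all $x\in\mathcal M$. Therefore

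$$|x-y|^2-|p-y|^2=(1+O(\sigma r))\,|x-p|^2 .$$

Given $Y=y$, the density of $X$ is proportional to $\rho(x)e^{-(|x-y|^2-|p-y|^2)/2\sigma^2}$, and the normalizing constant is at least $c\sigma^m$. Consequently the event

$$U=\{X=\exp_p(\sigma w)\text{ with }|w|\le r,\text{ and }|G'|\le r\}$$

has conditional probability $1-O(\sigma^\infty)$. On $\{|w|\le r\}$, the density of $w$ is the standard Gaussian density times $1+O(\sigma r^3)$.

On $U$ we have $\pi(Y')=\exp_p\xi$, where $\xi=\sigma(w+P_pG')+O(\sigma^2r^2)$. Since $w$ and $G'$ are conditionally independent,

$$|\xi|\le C\sigma r,\qquad\mathbb E[\xi\mathbf 1_U\mid Y=y]=O(\sigma^2r^3),\qquad\mathbb E[\xi\xi^\top\mathbf 1_U\mid Y=y]=2\sigma^2(I+o(1)).$$

Taylor expansion of $g\circ\exp_p$ and $h\circ\exp_p$ now gives both formulas, with error

$$O(\sigma^2r^3/\ell)+o(\sigma^2/\ell^2)+O(\sigma^3r^3/\ell^3)=o(\varepsilon).\qquad∎$$
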